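\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\wh}{\widehat}

\title{Coverage of Conformal Tree:\\ A Necessary Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits Conformal Tree, a method of Kim, O'Hagan and Ro\v{c}kov\'a
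that uses one calibration sample both to partition the covariate space and to
calibrate prediction sets in each part. Their main theorem cannot be proved at
full strength, because it is false as stated. We give counterexamples to its
marginal and group-conditional forms, already with one covariate and two
leaves. We then prove a corrected theorem for the same method by a short
leave-one-out count, which treats both forms at once and recovers the claimed
bounds under an explicit condition on the sample size. With $n$ calibration
points, at least $m$ points per leaf, and a fixed dimension and leaf budget, the
marginal coverage error is $O(\sqrt m/n)$, and this order is attained. A second
short argument gives a conditional bound for any dyadic splitting criterion,
which can be improved by at most a constant factor.
\end{abstract}

\section{Introduction}

Predictions are increasingly supplied by models whose training data the user
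never sees. Given a labeled calibration sample, split-conformal prediction turns
them into sets with finite-sample coverage \cite{vgs}. Calibrating separately in
prespecified groups gives coverage within every group \cite{lw,vovk}, but good
groups are seldom known beforehand.

Kim, O'Hagan and Ro\v{c}kov\'a \cite{kor} proposed to learn the groups from the
calibration scores themselves. Their Conformal Tree grows a dyadic tree on $n$
points, with at most $K$ leaves and at least $m$ points in each, and reuses those
points to calibrate every leaf. Their main result (Theorems 3.1 and 3.2 there)
asserts that the loss of coverage, both within leaves and marginally, is at most
\begin{equation}\label{eq:delta}
\delta=\frac2m+\exp\left\{-\left(\frac{n+1}{K}-m\right)\right\}
\end{equation}
for every distribution. The argument passes through five lemmata on conditional
exchangeability and the stability of the tree. We know of no other proof, and of
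no earlier counterexample.

Reuse of calibration data has been studied in several neighboring settings. Yang
and Kuchibhotla \cite{yk} show that selecting among $L$ conformal sets costs
$O(\sqrt{\log(2L)/n})$ in coverage. Gupta and Ramdas \cite{gr} analyze histogram
binning without sample splitting, and Santos et al.\ \cite{loboost} give bounds
for partitions selected through the calibration covariates. More generally,
Russo and Zou \cite{rz} bound the bias of a selected sub-Gaussian statistic by the
information used to select it, and Banerjee \cite{ban} bounds the loss of coverage
of selected confidence sets in a similar spirit.

Our aim was to simplify the proof in \cite{kor}. We do not prove the theorem at
its stated strength, and no proof can: \emph{both of its forms are false}. We
prove instead a version with a corrected error term, in which the five lemmata
give way to one deterministic observation and one sum. The insight that a
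range-based tree reacts only to extreme scores and to leaves of minimal size
belongs to \cite{kor}. We combine it with the classical leave-one-out count that
Vapnik and Chervonenkis applied to support vectors (see \cite{vapnik}, and
compare \cite{gw}). Our second bound applies the selection argument of \cite{rz}
to the Beta law of conformal coverage \cite{vovk}, using an inequality of Elder
\cite{elder}. These tools are known. Our contribution consists of the
counterexamples, the corrected statements and their sharpness.

Section \ref{sec:method} recalls the method and the claims made for it. Section
\ref{sec:theory} states the corrected guarantees, Section \ref{sec:examples}
presents the counterexamples, and Section \ref{sec:end} concludes. The guarantees
are proved in Appendix \ref{sec:proofs}.

\paragraph{Notations}
The pairs $(X_i,Y_i)$, $i=1,\dots,n+1$, are i.i.d.\ with $X_i\in[0,1]^d$. The last
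is the test point. For a fixed score function $S$ we put $S_i=S(X_i,Y_i)$ and
$\mD_{1:j}=\{(X_i,S_i)\}_{i=1}^j$. As in \cite{kor}, where $K$ is called
$K_{\max}$, we take $\alpha\in(0,1)$ and $K<(n+1)/m$. We assume $m\geq2$, since
\eqref{eq:delta} is vacuous otherwise. We condition only on events of positive
probability.

\section{Conformal Tree}\label{sec:method}

\subsection{Calibration within Leaves}

Let $\wh\fX$ be the partition fitted to $\mD_{1:n}$, and let $\wh A$ be its leaf
containing $X_{n+1}$. In a leaf $A$ with $k$ calibration points, the threshold
$q_A$ is the $r(k)$-th smallest of their scores, where
$r(k)=\lceil(1-\alpha)(k-2)+1\rceil$. Note that $1\leq r(k)\leq k$ and
\begin{equation}\label{eq:rank}
-2\;\leq\; r(k)-(1-\alpha)(k+1)\;\leq\;3\alpha-1\;\leq\;2 .
\end{equation}
The prediction set is $\{y:S(X_{n+1},y)\leq q_{\wh A}\}$. It covers $Y_{n+1}$ on
the event
\[
\mC=\{S_{n+1}\leq q_{\wh A}\}.
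\]
The conditional and marginal claims of \cite{kor} are
\begin{alignat}{2}
-\delta&\leq \P(\mC\mid \wh\fX=\fX,\ \wh A=A)-(1-\alpha)&&\leq\delta+\frac1{m+1},
\tag{C}\label{eq:C}\\
-\delta&\leq \P(\mC)-(1-\alpha)&&\leq\delta+\frac1{m+1},
\tag{M}\label{eq:M}
\end{alignat}
for every partition $\fX$ and leaf $A\in\fX$. The upper bounds are claimed for
continuously distributed scores only.

\subsection{The Range-Based Tree}

A \emph{split} $(A,j)$ cuts a box $A$ at the midpoint of its $j$-th side into two
\emph{halves} $A'$ and $A''$. Write $R(A)$ for the largest score in $A$ minus the
smallest. The \emph{gain} of the split is $R(A)-R(A')-R(A'')$. The split is
\emph{eligible} if each half holds at least $m$ points, $R(A)>0$, and the gain is
at least $0.05\,R(A)$. Starting from the root $[0,1]^d$, the algorithm repeatedly
performs the eligible split of a current leaf with the largest gain. It stops when
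there are $K$ leaves or no split is eligible.

Ties between gains are left open in \cite{kor}. We break them by any fixed
ordering of the pairs $(A,j)$. This convention matters only for Lemma
\ref{lem:delete} and Theorem \ref{thm:count}.

\begin{defn}
Let $\mT$ be the tree grown on $\mD_{1:n+1}$. Order the data points by score, and
equal scores by index. A point is \emph{extreme} if it comes first or last in one
of the $2d$ halves of some node of $\mT$, internal or terminal. A leaf of $\mT$ is
\emph{tight} if it holds exactly $m$ points.
\end{defn}

\section{Theoretical Guarantees}\label{sec:theory}

The one property of the tree that we need involves no probability.

\begin{lemma}\label{lem:delete}
There are at most $4dK$ extreme points. If a point is neither extreme nor in a
tight leaf, then the tree grown without it is again $\mT$.
\end{lemma}
\noindent\emph{Proof.} See Section \ref{pf:delete}.
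\medskip

Letting each of the $n+1$ points play the test point in turn gives the corrected
theorem.

\begin{thm}\label{thm:count}
Define
\begin{equation}\label{eq:eps}
\varepsilon=\frac{(4d+2)K+\min\{Km,\ (2d)^K\sqrt m\}}{n+1}.
\end{equation}
For any collection $\mG$ of pairs (partition, leaf), the event
$G=\{(\wh\fX,\wh A)\in\mG\}$ satisfies
\[
\P(\mC\mid G)\geq1-\alpha-\frac{\varepsilon}{\P(G)}.
\]
If the scores are almost surely distinct, then also
$\P(\mC\mid G)\leq1-\alpha+\varepsilon/\P(G)$.
\end{thm}
\noindent\emph{Proof.} See Section \ref{pf:count}.
\medskip

Taking all pairs gives marginal coverage with error $\varepsilon$, and taking a
single pair gives group-conditional coverage. Since $\delta\geq2/m$, the claim
\eqref{eq:M} holds \emph{exactly as stated} whenever
\begin{equation}\label{eq:regime}
n+1\geq \tfrac12Km(m+4d+2).
\end{equation}
So does \eqref{eq:C} for a given pair $(\fX,A)$, whenever
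$(n+1)\,\P(\wh\fX=\fX,\wh A=A)$ is at least the right side of \eqref{eq:regime}.

Theorem \ref{thm:count} says little about rare partitions or high dimensions. The
next result, whose proof is independent, pays only a logarithmic price for both.

\begin{thm}\label{thm:select}
Let $\wh\fX$ come from any rule that builds, from $\mD_{1:n}$, a dyadic tree with
at most $K$ leaves and at least $m$ points in each. Fix a partition $\fX$ and a
leaf $A\in\fX$, and put $p=\P(\wh\fX=\fX)$. If the scores are almost surely
distinct, then
\begin{align}
\bigl|\P(\mC\mid\wh\fX=\fX,\ \wh A=A)-(1-\alpha)\bigr|
&\leq\frac2{m+1}+\sqrt{\frac{\log(1/p)}{2m}},\label{eq:cond}\\
\bigl|\P(\mC)-(1-\alpha)\bigr|
&\leq\frac2{m+1}+\sqrt{\frac1{2m}\log\binom{d+K-1}{d}}.\label{eq:marg}
\end{align}
The resulting lower bounds on coverage also hold when scores may tie.
\end{thm}
\noindent\emph{Proof.} See Section \ref{pf:select}.

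\begin{remark}
With $Km$ in place of the minimum in \eqref{eq:eps}, Theorem \ref{thm:count} needs
only exchangeability. Its proof also allows the gain to be any function of
$R(A)$, $R(A')$ and $R(A'')$.
\end{remark}

\section{Counterexamples and Sharpness}\label{sec:examples}

In this section $\alpha=0.1$. We specify the law of $(X,S)$ directly. As $S\geq0$
in both examples, it is the absolute residual of the predictor $0$ for the
response $Y=S$.

\subsection{The Tree Can Fit Noise}\label{sec:noise}

Let $X$ be uniform on $[0,1]^d$, and let $S$ be an independent fair coin with
values in $\{0,1\}$. Take $n=500$, $m=100$ and $K=2$. Then \eqref{eq:C} and
\eqref{eq:M} both promise coverage above $0.879$.

A split of the root is eligible exactly when both halves hold at least $m$ points,
one with all scores $0$ and the other with all scores $1$. The two thresholds are
then $0$ and $1$. They cover a fresh score with probabilities $1/2$ and $1$.

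First let $d=1$. The root is split with positive probability. Replacing every
$S_i$ by $1-S_i$ preserves this event and the law of the data. Given the split,
the left leaf is therefore equally likely to have either threshold, and
\[
\P\bigl(\mC\bigm|\wh\fX=\{[0,\tfrac12),[\tfrac12,1]\},\ \wh A=[0,\tfrac12)\bigr)
=\tfrac34 .
\]
This contradicts \eqref{eq:C}.

Now let $d=10\cdot2^n$. Given the scores, each coordinate $j$ independently has
probability $2^{-n}$ of satisfying $\I\{X_{ij}\geq1/2\}=S_i$ for all $i\leq n$. So
some coordinate does, with probability at least $1-e^{-10}$. By Hoeffding's
inequality, both score values occur at least $m$ times with probability at least
$1-2e^{-90}$. When both events occur, the root is split. After any split the test
point falls in each leaf with probability $1/2$. Hence
\[
\P(\mC)\leq\tfrac34+e^{-10}+2e^{-90}<0.751,
\]
which contradicts \eqref{eq:M}.

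A correct error term must thus account for the probability of the partition in
\eqref{eq:C}, and for the dimension in \eqref{eq:M}. No other choice of the rank
$r(k)$ helps, because the calibration scores are constant in each leaf. Nor does
the alternative error term in \cite[Lemma 1]{kor}, which is below $0.07$ here.

\subsection{The Minimum Leaf Size Creates Bias}\label{sec:size}

The marginal claim fails even with one covariate and continuous scores. Take any
$d\geq1$, $K\geq2$ and $n\geq10m$. Let
\[
X=(\xi,0,\dots,0),\qquad S=U+2\xi,
\]
where $\xi\sim\mathrm{Bernoulli}(\theta)$ with $\theta=m/n$, and $U$ is independent
and uniform on $[0,1]$. We claim that
\begin{equation}\label{eq:lower}
\P(\mC)\leq0.9-\frac{\sqrt m}{5(n+1)}.
\end{equation}

Let $B\sim\mathrm{Bin}(n,\theta)$ count the calibration points with $\xi=1$. The
only split that can be eligible is that of the root in direction $1$. When both
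halves are occupied its gain is at least $1$, while the root has range at most
$3$. So it is made if and only if $m\leq B\leq n-m$. Given such a $B$, the rank of
the test score in its leaf is uniform. A leaf with $k$ points then has coverage
$r(k)/(k+1)$, which is at most $0.9$ by \eqref{eq:rank}.

If $B<m$, there is no split. Since $r(n)\leq0.9(n+1)\leq n+1-m\leq n-B$, the
threshold is the $r(n)$-th smallest of the $n-B$ scores with $\xi=0$. Therefore
\[
\P(\mC\mid B)=\Bigl(1-\frac mn\Bigr)\frac{r(n)}{n+1-B}
\leq0.9\,\frac{n+1-m}{n+1-B}\leq0.9-0.9\,\frac{m-B}{n+1}.
\]
Averaging over $B$, we obtain
\begin{equation}\label{eq:avg}
\P(\mC)\leq0.9-0.9\,\frac{\E(m-B)_+}{n+1}+0.1\,\P(B>n-m).
\end{equation}
The variable $B$ has mean $m$ and variance $\sigma^2\in[0.9m,m]$, and
$\E(B-m)^4\leq3\sigma^4+\sigma^2\leq4\sigma^4$. The inequalities of H\"older and
Chebyshev give
\[
\E(m-B)_+=\tfrac12\E|B-m|\geq\frac{\sigma^3}{2\sqrt{\E(B-m)^4}}\geq\frac\sigma4,
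\qquad
\P(B>n-m)\leq\frac{m}{(0.8n)^2}\leq\frac1{6.4n}.
\]
The shortfall in \eqref{eq:avg} is thus at least $0.213\sqrt m/(n+1)-1/(64n)$. As
$m\geq2$ and $n\geq20$, this proves \eqref{eq:lower}.

If also $n\geq2Km$, then $\delta\leq3/m$. Consequently \eqref{eq:M} is false
whenever
\[
\max\{10,2K\}\,m\leq n<\tfrac1{15}m^{3/2}-1,
\]
for instance when $d=1$, $K=2$, $m=40{,}000$ and $n=400{,}000$. On the other hand,
Theorem \ref{thm:count} proves \eqref{eq:M} once
$n+1\geq\frac12\{(4d+2)K+(2d)^K\}\,m^{3/2}$. For fixed $d$ and $K\geq2$, then,
the order $\sqrt m/n$ of $\varepsilon$ is optimal, and $m^{3/2}$ is the order of
the sample size from which \eqref{eq:M} becomes true.

\begin{remark}[The upper bounds]
These fail too. Take $K=2$ and $n=10m$, so that $r(n)=9m$, and replace $S$ by
$3-S$. For $B<m$ the threshold has rank $9m-B$ among the $10m-B$ scores with
$\xi=0$, and
\[
\P(\mC\mid B)=1-\frac{0.9(m+1)}{10m+1-B}=0.9+\frac{0.1(m-B-8)}{10m+1-B}.
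\]
After a split the coverage is at least $0.9-2/m$ by \eqref{eq:rank}. The estimates
above now give $\P(\mC)\geq0.9+c/\sqrt m-O(1/m)$ for some $c>0$. For large $m$ this
violates the upper bound in \eqref{eq:M}, and hence, by averaging, that in
\eqref{eq:C}.
\end{remark}

\begin{remark}[Sharpness of the conditional bound]
Return to $S=U+2\xi$ with $n=10m$, but fix $\theta\in(0.1,0.5)$ and let
$m\to\infty$. Condition on the trivial partition, whose probability is
$p=\P(B<m)+\P(B>9m)$. The second term is at most $\{\theta/(1-\theta)\}^{8m}$
times the first, and for $B<m$ the coverage is at most $1-\theta$. So the
conditional shortfall is at least $\theta-0.1-o(1)$. By Cram\'er's theorem,
\[
\frac{\log(1/p)}{n}\longrightarrow
\mathrm{KL}\bigl(\mathrm{Bernoulli}(0.1)\,\big\|\,\mathrm{Bernoulli}(\theta)\bigr)
\leq\frac{(\theta-0.1)^2}{\theta(1-\theta)}\leq\frac{(\theta-0.1)^2}{0.09}.
\]
The right side of \eqref{eq:cond} is therefore at most $7.5(\theta-0.1)+o(1)$. It
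can be improved by at most a constant factor, even for the range-based tree.
\end{remark}

\begin{remark}[Where the original argument breaks]
Three steps in \cite[Appendix A]{kor} account for these examples. First, the proof
of Lemma 4 there sends surplus points to all leaves with equal probability. This
makes tight leaves exponentially rare, whereas in Section \ref{sec:size}, with
$\theta=m/n$, they have probability of order $m^{-1/2}$. Second, the proof of
Lemma 1 there tracks only the extreme scores of the final leaves, although the
algorithm also reads those in the halves of rejected splits. Third, the proof of
Theorem 3.1 there conditions on the partition fitted to $\mD_{1:n}$, but invokes a
bound conditional on the partition fitted to $\mD_{1:n+1}$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

Conformal Tree does have distribution-free coverage guarantees without sample
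splitting, and they have short proofs. The price of reusing the data is not
\eqref{eq:delta}, however, because both the search over directions and the
constraint on leaf sizes introduce selection bias. Our examples concern the worst
case and do not dispute the experiments in \cite{kor}. We have determined the order
of the marginal error in $n$ and $m$. Its optimal dependence on $d$ and $K$ is left
open.

\begin{thebibliography}{99}

\bibitem{ban} S.~Banerjee. A leakage bound for confidence sets after black-box
selection. arXiv:2604.26706, 2026.

\bibitem{elder} S.~Elder. Bayesian adaptive data analysis guarantees from
subgaussianity. arXiv:1611.00065, 2016.

\bibitem{gw} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and
applications in geometric optimization. \emph{Discrete \& Computational
Geometry}, 25:569--590, 2001.

\bibitem{gr} C.~Gupta and A.~Ramdas. Distribution-free calibration guarantees for
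histogram binning without sample splitting. arXiv:2105.04656, 2021.

\bibitem{kor} J.~Kim, S.~O'Hagan, and V.~Ro\v{c}kov\'a. Adaptive uncertainty
quantification for generative AI. arXiv:2408.08990, 2024. Numbering follows the
version dated April 2025.

\bibitem{lw} J.~Lei and L.~Wasserman. Distribution-free prediction bands for
non-parametric regression. \emph{Journal of the Royal Statistical Society, Series
B}, 76:71--96, 2014.

\bibitem{rz} D.~Russo and J.~Zou. How much does your data exploration overfit?
Controlling bias via information usage. arXiv:1511.05219, 2015.

\bibitem{loboost} V.~Santos, V.~Coscrato, L.~Cabezas, R.~Izbicki, and T.~Ramos.
LoBoost: model-native local conformal prediction for gradient-boosted trees.
arXiv:2602.22432, 2026.

\bibitem{vapnik} V.~Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{vovk} V.~Vovk. Conditional validity of inductive conformal predictors. In
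\emph{Asian Conference on Machine Learning}, pages 475--490, 2012.

\bibitem{vgs} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in
a Random World}. Springer, 2005.

\bibitem{yk} Y.~Yang and A.~K. Kuchibhotla. Selection and aggregation of conformal
prediction sets. arXiv:2104.13871, 2021.

\end{thebibliography}

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

Sections \ref{pf:delete} and \ref{pf:count} contain the entire proof of Theorem
\ref{thm:count}.

\subsection{A Technical Lemma}

The following fact is used only for Theorem \ref{thm:select}. Both the inequality
and its martingale proof are due to Elder \cite{elder}.

\begin{lemma}\label{lem:beta}
Let $V$ be the $r$-th smallest of $k$ independent uniform variables on $[0,1]$.
Then $\E\, e^{\lambda(V-r/(k+1))}\leq e^{\lambda^2/(8k)}$ for all real $\lambda$.
\end{lemma}

\begin{proof}
Extend the sample to an i.i.d.\ sequence $U_1,U_2,\dots$, and for $j\geq k$ put
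$V_j=\#\{i\leq j:U_i\leq V\}/(j+1)$. Given the relative order of $U_1,\dots,U_j$,
the next variable is equally likely to fall in each of the $j+1$ gaps, so it falls
below $V$ with probability $V_j$. Hence $(V_j)$ is a martingale starting at
$r/(k+1)$, and the two possible values of $V_{j+1}$ differ by $1/(j+2)$. By
Hoeffding's lemma, a centered variable $Z$ confined to an interval of length $c$
has $\E e^{\lambda Z}\leq e^{\lambda^2c^2/8}$. Applying this conditionally to each
increment, and using $\sum_{j\geq k}(j+2)^{-2}\leq1/k$, we get the stated bound for
every $V_j$. Finally $V_j\to V$ almost surely by the law of large numbers, and
bounded convergence applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:delete}}\label{pf:delete}

Fix a node $A$ and a direction. The first and last points of the two halves consist
of the first and last points of $A$ and at most two others. Unless $A$ is the root,
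its own two points were already counted at its parent. There are at most $2K-1$
nodes, so at most $2+2d(2K-1)\leq4dK$ points are extreme.

Now delete a point that is neither extreme nor in a tight leaf. Every node of $\mT$
and every nonempty half of a node keeps its range, and counts can only fall. So
among the splits of nodes of $\mT$, no gain changes and no split becomes newly
eligible. Every leaf of $\mT$, and hence every node, still holds at least $m$
points, so the splits made in $\mT$ remain eligible. By induction on the steps, the
algorithm makes the same choices and stops at the same time. \qed

\subsection{Proof of Theorem \ref{thm:count}}\label{pf:count}

Let $W_i$ be the value of $\I_G\cdot\{\I_{\mC}-(1-\alpha)\}$ when point $i$ is the
test point and the other $n$ points are the calibration set. The method ignores the
order of its input, so exchangeability gives
\begin{equation}\label{eq:loo}
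\P(G)\,\{\P(\mC\mid G)-(1-\alpha)\}=\frac1{n+1}\,\E\sum_{i=1}^{n+1}W_i .
\end{equation}
We bound the sum for fixed data, leaf by leaf. Let $\fX$ be the partition given by
$\mT$, and let $\tau$ be its number of tight leaves. A tight leaf contributes at
most $m$ in absolute value.

Consider any other leaf $A$, with $k+1$ points. For $X_i\in A$, let $c_i$ indicate
that fewer than $r(k)$ scores in $A$ are strictly below $S_i$. Equivalently, $S_i$
is at most the $r(k)$-th smallest of the other $k$ scores. By Lemma
\ref{lem:delete}, unless point $i$ is extreme,
\begin{equation}\label{eq:W}
W_i=\I\{(\fX,A)\in\mG\}\cdot\{c_i-(1-\alpha)\}.
\end{equation}
At least $r(k)$ of the $c_i$ equal one, and exactly $r(k)$ do if the scores are
distinct. By \eqref{eq:rank}, the sum of the right side of \eqref{eq:W} over all
points of $A$ is at least $-2$, and for distinct scores it is also at most $2$.
Both sides of \eqref{eq:W} always lie in $[\alpha-1,\alpha]$, so at an extreme
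point they differ by at most $1$.

Summing over the at most $K$ leaves and $4dK$ extreme points, we find
\[
\sum_{i=1}^{n+1}W_i\geq-(2K+4dK+m\tau),
\]
and likewise $\sum_iW_i\leq2K+4dK+m\tau$ for distinct scores. Since $\tau\leq K$,
identity \eqref{eq:loo} proves the theorem with $Km$ in \eqref{eq:eps}.

For the other entry of the minimum, it suffices to show
$\E\tau\leq(2d)^K/\sqrt m$. Put $N=n+1>Km$. If $K=1$ then $\tau=0$, so suppose that
$K\geq2$ and hence $N>2m$. At most $\sum_{l<K}(2d)^l\leq(2d)^K$ boxes can ever be
leaves. The number of points in a fixed box is binomial, and by Stirling's bounds
it equals $m$ with probability at most
\[
\binom Nm\Bigl(\frac mN\Bigr)^m\Bigl(1-\frac mN\Bigr)^{N-m}
\leq\sqrt{\frac{N}{2\pi m(N-m)}}\leq\frac1{\sqrt m}.
\]
Summing over these boxes completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:select}}\label{pf:select}

Fix a box $A$, and let $\mE$ be any event, determined by the calibration data, on
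which $A$ is a leaf. Let $F$ be the distribution function of $S_1$ given
$X_1\in A$, and let $M$ count the calibration points in $A$. For each of these
points draw $U_i$ uniformly from $[F(S_i-),F(S_i)]$, using fresh randomness. Given
$M$, the $U_i$ are independent and uniform on $[0,1]$. If $M\geq m$, let $V$ be the
$r(M)$-th smallest of them and put $\Delta=V-r(M)/(M+1)$. Otherwise put $\Delta=0$.

Write $t=\E(\Delta\mid\mE)$. Jensen's inequality and Lemma \ref{lem:beta}, applied
given $M$, yield
\[
e^{\lambda t}\leq\E(e^{\lambda\Delta}\mid\mE)
\leq\frac{\E\, e^{\lambda\Delta}}{\P(\mE)}\leq\frac{e^{\lambda^2/(8m)}}{\P(\mE)}.
\]
The choice $\lambda=4mt$ gives $2mt^2\leq\log(1/\P(\mE))$. On $\mE$ we have
$M\geq m$ and $F(q_A)\geq V$. As the test point is independent of the calibration
data,
\[
\P(\mC\mid\mE,\ X_{n+1}\in A)=\E\{F(q_A)\mid\mE\}
\geq\E\Bigl\{\frac{r(M)}{M+1}\Bigm|\mE\Bigr\}+t .
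\]
Equality holds if the scores are almost surely distinct, because $F$ is then
continuous. By \eqref{eq:rank}, the last expectation is within $2/(m+1)$ of
$1-\alpha$. Taking $\mE=\{\wh\fX=\fX\}$ proves \eqref{eq:cond}.

For \eqref{eq:marg}, take instead $\mE=\{A\in\wh\fX\}$, of probability $p_A>0$, and
average over $A$ with the weights $w_A=\P(\wh A=A)=p_A\,\P(X_{n+1}\in A)$. A
possible leaf containing a given point is determined by how often each coordinate
has been halved, and there are at most $K-1$ halvings in all. Each point therefore
lies in at most $b=\binom{d+K-1}{d}$ possible leaves, so that
$\sum_Aw_A/p_A\leq b$. Since $u\mapsto\sqrt{\log u}$ is increasing and concave on
$[1,\infty)$, we conclude that
$\sum_Aw_A\sqrt{\log(1/p_A)}\leq\sqrt{\log b}$. \qed

\end{document}
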